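# The Complexity of Checking the Probability Ranking Principle for Non-Decomposable Performance Metrics

Claude

*Autonomous unpublished manuscript*

## Abstract

A binary classification metric satisfies the probability ranking principle (PRP) if, for independent labels, its expected value is always maximized by predicting the $k$ most probable instances as positive, for some $k$. Natarajan, Koyejo, Ravikumar and Dhillon showed that a short list of linear inequalities, called TP monotonicity, is sufficient for PRP. We show that this condition cannot be improved to a tractable characterization. Deciding PRP from the full table of a metric is complete for the universal theory of the reals, even if the metric violates at most one of the inequalities. Unconditionally, on test sets of size $n$, any characterization by polynomial inequalities needs degree $2^{\Omega(n)}$, and the shortest rational counterexample to PRP can need $2^{\Omega(\sqrt n)}$ bits. We also determine the cost of approximate checking. The worst-case loss from ranking can be estimated to inverse-polynomial accuracy in time $n^{O(\log n)}$, and this is optimal under the Exponential Time Hypothesis.

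## 1 Introduction

Metrics such as $F_\beta$ and the Jaccard coefficient score a whole test set through its confusion matrix. The decision-theoretic approach to such a metric asks for the prediction with the largest expected score, given the probability that each instance is positive. There are $2^n$ predictions on $n$ instances, and the score is not a sum over instances. The standard remedy is to sort the instances by probability and compare only the $n+1$ prefixes. The *probability ranking principle* (PRP) of Lewis (1995) is the statement that this loses nothing.

Natarajan et al. (2015, 2016) proved PRP for every *TP monotonic* metric, meaning one that increases with the true positives when the numbers of predicted and actual positives are fixed. They derived a cubic-time prediction algorithm for all metrics that satisfy PRP. Their condition can be checked by one pass over the table of the metric, and they observed that it is not necessary. This leaves the question of whether a better checkable condition captures exactly the metrics for which ranking is safe. There is some reason to expect one: the table has only $O(n^3)$ entries, the labels are independent, and the metric treats all instances alike.

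In this paper, we give a negative answer. Deciding PRP is $\forall\mathbb R$-complete, that is, as hard as deciding that an arbitrary system of polynomial inequalities has no real solution. This holds as soon as a single inequality is removed from the definition of TP monotonicity. The construction also gives two lower bounds that need no complexity assumption. An exact polynomial criterion for PRP must have exponential degree, whereas TP monotonicity has degree one. And some metrics fail PRP only at probability vectors that take $2^{\Omega(\sqrt n)}$ bits to write down.

In practice it may be enough to know that ranking loses little. We show that this question is much easier, though still not polynomial. We give an algorithm that estimates the worst-case loss to within $1/\mathrm{poly}(n)$ in time $n^{O(\log n)}$, and we prove a matching lower bound under the Exponential Time Hypothesis (ETH).

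**Related Work:** Lewis (1995) established PRP for $F_\beta$ and for squared error in counting, and Ye et al. (2012) gave a quadratic-time algorithm for $F_\beta$. The sufficient conditions of Natarajan et al. (2015, 2016) are the closest work to ours. Dembczyński et al. (2017) related the decision-theoretic setting to population utilities, and Waegeman et al. (2014) studied the regret of thresholding for $F_1$ under dependent labels. We know of no earlier lower bound on recognizing PRP.

Hardness is known for recognizing convexity (Ahmadi et al., 2013) and real stability (Chin, 2024; Bläser et al., 2025) of multivariate polynomials. In those problems the input can refer to individual variables, while a metric sees only counts. Our reduction starts from the theorem of Mnëv (1988) and Shor (1991) on order types. The idea of simulating quadratic constraints by curved constraints at a small scale is due to Miltzow and Schmiermann (2021). Our precision bound uses repeated squaring, as do Goodman et al. (1989).

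Our algorithm uses moment summaries of sums of Bernoulli variables (Daskalakis and Papadimitriou, 2015), analyzed by the Fourier method of Diakonikolas et al. (2016b). Diakonikolas et al. (2016a) proved that covers of these distributions have quasi-polynomial size. That bound limits enumeration of a cover, whereas our ETH bound applies to every algorithm.

## 2 Preliminaries

The labels $y_1,\dots,y_n\in\{0,1\}$ are independent with $\Pr(y_i=1)=\eta_i$. We always index instances so that $\eta_1\ge\dots\ge\eta_n$, and we write $P=\sum_i y_i$ and $[k]=\{1,\dots,k\}$. A prediction is the set $S\subseteq[n]$ of instances declared positive.

A confusion matrix is determined by the numbers $u$ of true positives, $k$ of predicted positives and $p$ of actual positives. A *metric* is therefore a table $\Phi(u,k,p)$, indexed by $0\le k,p\le n$ and $\max(0,k+p-n)\le u\le\min(k,p)$. As an input, it is a full list of rational numbers in binary. The entries with a given $k$ form *layer* $k$. Define

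$$U(S;\eta)=\mathbb E\,\Phi\Big(\sum_{i\in S}y_i,\ |S|,\ P\Big),\qquad V_k(\eta)=U([k];\eta).$$

**Definition 1 (Ranking regret and PRP).** Let

$$\mathrm{Reg}(\Phi;\eta)=\max_S U(S;\eta)-\max_{0\le k\le n}V_k(\eta),\qquad \mathrm{Reg}(\Phi)=\max_\eta \mathrm{Reg}(\Phi;\eta).$$

The metric *satisfies PRP* if $\mathrm{Reg}(\Phi)=0$. A vector $\eta$ with positive regret is a *counterexample*.

Thus PRP asks that some optimal prediction be a prefix. This is the property that the prediction algorithms need. It is also the sense in which Natarajan et al. (2015) prove PRP for metrics that do not depend on $u$.

**Theorem (Natarajan et al., 2015).** *A metric satisfies PRP if it is TP monotonic, that is, if*

$$\Phi(u+1,k,p)>\Phi(u,k,p)\quad\text{whenever both entries exist.}\tag{1}$$

All our lower bounds hold within the following class.

**Definition 2 (Almost TP Monotonicity).** A metric is *almost TP monotonic* if:

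- its values lie in $[0,1]$;
- it equals $1$ exactly at the perfect predictions $u=k=p$;
- it satisfies (1) except possibly at the single triple $(u,k,p)=(0,1,2)$.

The class $\exists\mathbb R$ consists of the problems that reduce in polynomial time to real solvability of polynomial equations and inequalities. It contains NP, and $\forall\mathbb R$ is the class of its complements. We use ETH only through its consequence that 3-colorability of $\nu$-vertex graphs cannot be decided in time $2^{o(\nu)}$ (Impagliazzo et al., 2001).

## 3 Recognizing PRP for General Performance Metrics

If all the inequalities (1) hold, PRP is automatic. Our first result shows what happens when one is dropped.

**Theorem 3 (Main Result 1).** *Deciding whether a metric satisfies PRP is $\forall\mathbb R$-complete. It remains so for almost TP monotonic metrics.*

In particular, no polynomial-time condition is both necessary and sufficient unless $\mathrm P=\exists\mathbb R$. Short certificates do not exist for all PRP metrics unless $\mathrm{NP}=\mathrm{coNP}$, nor for all other metrics unless $\mathrm{NP}=\exists\mathbb R$.

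The proof is in Appendices A.1–A.4, and we outline it here. The violated inequality creates an unranked prediction of utility $0$, before normalization. A counterexample is then a vector at which every prefix has negative utility, so each layer imposes one constraint on $\eta$.

The distribution of $P$ gives linear access to the coefficients of $\prod_i(z-\eta_i)$. Layer $k$ also sees $\eta_1+\dots+\eta_k$, the sum of the $k$ largest roots. Near a polynomial with equally spaced roots, the second-order term of this sum is, in suitable coordinates, the Cauchy form

$$\sum_{i\le k<j}\frac{X_iX_j}{j-i}.$$

Cauchy matrices are nonsingular, so these forms restrict to arbitrary bilinear forms on a suitable subspace. One further layer forces a penalty that dominates all higher-order terms. This encodes any system of strict bilinear inequalities.

### 3.1 Unconditional Lower Bounds

A *polynomial criterion* for size $n$ is a finite Boolean combination of sign conditions on real polynomials in the table entries. Its degree is the largest degree of these polynomials, and their number is unrestricted. TP monotonicity is a criterion of degree one.

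**Theorem 4 (Main Result 2).** *The following hold for all sufficiently large $n$.*

1. *Every polynomial criterion that agrees with PRP on almost TP monotonic metrics has degree at least $2^{n/5-O(\log n)}$.*
2. *There is an almost TP monotonic metric, computable in time $\mathrm{poly}(n)$, with*
$$0<\mathrm{Reg}(\Phi)\le 2^{-2^{\Omega(\sqrt n)}},$$
*all of whose rational counterexamples have bit length $2^{\Omega(\sqrt n)}$.*

The proof is in Appendix A.5. Part 1 is nearly tight, since eliminating the $n$ variables $\eta_i$ gives a criterion of degree $2^{O(n\log n)}$ (Basu et al., 1996). By part 2, a metric can pass every simulation at polynomial precision and still fail PRP.

**Remark 5 (All test sizes).** Hardness persists if PRP is required at every test size. Our reduction allows any sufficiently large $n$, so take $n$ prime. Extend the table to normalized counts $(\hat u,\hat k,\hat p)$ by using the value $2+\hat u$ if $n\hat k\notin\mathbb Z$, the value $\Phi(n\hat u,n\hat k,n\hat p)$ if all three arguments are integers, and $0$ otherwise. At a test size other than $1$ or $n$, singletons have utility at least $2$. The optimum then lies in a layer with values $2+\hat u$, where a prefix is best. So the extension satisfies PRP at all sizes exactly when $\Phi$ does at size $n$.

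## 4 Algorithms

The regret in Theorem 4 is far too small to matter in an application. We now ask what it costs to detect regret of a noticeable size.

**Theorem 6 (Main Result 3).** *Consider metrics with values in $[0,1]$, and omit factors polynomial in the input length.*

1. *For $0<\epsilon<1$, $\mathrm{Reg}(\Phi)$ can be computed to additive error $\epsilon$ in time $(n/\epsilon)^{O(\log(n/\epsilon))}$.*
2. *Assume ETH and fix $c>0$. No algorithm running in time $n^{o(\log n)}$ distinguishes $\mathrm{Reg}(\Phi)=0$ from $\mathrm{Reg}(\Phi)>n^{-c}$, even for almost TP monotonic metrics.*

### 4.1 Quasi-Polynomial Algorithm for the Ranking Regret

Let $d=\lceil\log_2(50(n+1)^2/\epsilon)\rceil$ and $J=4^d$, and restrict probabilities to multiples of $1/J$. Call $x$ *low* if $x\le1/4$, *high* if $x\ge3/4$, and *middle* otherwise. The *signature* of a multiset of at most $n$ such probabilities records:

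- its size and its number of high elements;
- for $j\in[d]$, the sums $\sum_{\rm low}\lfloor Jx^j\rfloor$, $\sum_{\rm middle}\lfloor Jx^j\rfloor$ and $\sum_{\rm high}\lfloor J(1-x)^j\rfloor$;
- its middle elements if there are at most $30d$ of them, and the symbol "many" otherwise.

There are $2^{O(d^2)}$ signatures. Inserting $x$ into a multiset with signature $a$ gives a signature $a\oplus x$ that depends only on $a$ and $x$. Hence breadth-first search lists all signatures, with one representative for each.

Suppose the sizes of signatures $a,b$ sum to $n$. Let $\widehat U(a,b)$ be the utility of predicting the representative of $a$ as positive and that of $b$ as negative. It is computed by convolution in polynomial time. Algorithm 1 builds $\eta$ and $S$ one instance at a time, while keeping the best prefix utility as small as possible.

> **Algorithm 1: Estimating $\mathrm{Reg}(\Phi)$**
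>
> 1. For $i=0,\dots,n$, create a node $(x,a,b,s,s')$ at level $i$ for every grid value $x$ and all signatures with sizes $|a|=|s|+|s'|=i$ and $|b|=n-i$. At level $0$, keep only $x=1$.
> 2. For each grid value $x'\le x$, draw edges from $(x,a,b\oplus x',s,s')$ to $(x',a\oplus x',b,s\oplus x',s')$ and to $(x',a\oplus x',b,s,s'\oplus x')$.
> 3. Give each node at level $0$ the cost $\widehat U(a,b)$. Give each later node the larger of its own $\widehat U(a,b)$ and the least cost of a predecessor. A node without predecessors has cost $+\infty$.
> 4. Return the maximum of $\widehat U(s,s')-\text{cost}$ over the nodes at level $n$.

Correctness is proved in Appendix B.1.

### 4.2 A Matching Lower Bound

The generating function $\mathbb E z^P$ has only real roots, so it has no positive local minimum. We use linear constraints to force a local minimum into each of $\Theta(\log n)$ short intervals. The position of each minimum encodes $\Theta(\log n)$ bits, and a single layer can forbid any pair of positions. A table of size $\mathrm{poly}(n)$ thereby encodes 3-coloring on $\Theta(\log^2n)$ vertices, with an inverse-polynomial gap. The proof is in Appendix B.2.

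## 5 Conclusions and Future Work

TP monotonicity is a linear condition that is sufficient for PRP. We have shown that an exact condition has exponential degree and is $\forall\mathbb R$-complete to check, even one inequality away from TP monotonicity. Checking PRP up to inverse-polynomial regret takes time $n^{\Theta(\log n)}$ under ETH.

Our hard metrics are constructed tables, and the results leave room for simple characterizations within structured families. It would be interesting to know whether PRP at all test sizes is decidable for metrics given by rational functions. We also do not know whether the exponent $\sqrt n$ in Theorem 4 can be raised to $n$.

## Appendix A

### A.1 Metrics with One Violated Inequality

Both of our reductions produce tables of the form

$$\Phi(u,k,p)=\mu u+b_k(p)+g_k\mathbf 1[u=k=p]-D\,\mathbf 1[(u,k,p)=(1,1,2)],\tag{2}$$

with $\mu>0$, $g_k\ge0$, $D\ge2\mu$ and $b_1\equiv0$. Such a table satisfies (1) except at $(0,1,2)$.

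Call the table *proper* if, for each $p$, the entry $\Phi(p,p,p)$ is strictly larger than all other entries with that $p$. If it is proper and $C\ge1$ bounds its entries in absolute value, then its *normalization*

$$1+\frac{\Phi(u,k,p)-\Phi(p,p,p)}{2C}$$

is almost TP monotonic. Normalization divides the regret at every $\eta$ by $2C$, because a function of $p$ alone shifts all utilities equally.

Put $T_k=\sum_{i\le k}\eta_i$ and $B_k=\mathbb E\,b_k(P)$. For $k\ne1$,

$$V_k=\mu T_k+B_k+g_k\Pr(y=\mathbf 1_{[k]})\ \ge\ \mu T_k+B_k.\tag{3}$$

**Lemma 7.** *Let $\Phi$ have the form (2).*

*(a) At every counterexample $\eta$, we have $\max_SU(S;\eta)\le\mu$. If also $\sum_i\eta_i\le1/2$, then $\max_SU(S;\eta)\le0$.*

*(b) If $\eta_n=0$ and $D\Pr(P-y_1=1)\ge\mu+g_1+2$, then $U(\{n\};\eta)=0$ and $V_1\le-2\eta_1$.*

*Proof.* For every $i$,

$$U(\{i\})=\eta_i\big(\mu+g_1\Pr(P-y_i=0)-D\Pr(P-y_i=1)\big).$$

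This gives (b).

For (a), the prefix $[k]$ maximizes both $\sum_{i\in S}\eta_i$ and $\Pr(y=\mathbf 1_S)$ among sets of size $k$. It is therefore optimal in its layer when $k\ne1$. So at a counterexample the optimum is a singleton $\{i\}$ with $U(\{i\})>U(\{1\})$.

Let $a_j=\Pr(P-y_1-y_i=j)$ and $c=\mu+g_1a_0-Da_1$. Conditioning on $y_1$ gives

$$U(\{i\})=\eta_i(1-\eta_1)c+\eta_1\eta_i(\mu-Da_0),$$

and the same holds with $1$ and $i$ exchanged. Hence $0>U(\{1\})-U(\{i\})=(\eta_1-\eta_i)c$, so $c<0$. It follows that $U(\{i\})\le\eta_1\eta_i(\mu-Da_0)\le\mu$. If $\sum_j\eta_j\le1/2$, then $a_0\ge1/2$ and $\mu-Da_0\le0$. ∎

### A.2 Sums of Roots to Second Order

Fix $N\ge3$. Put $H=4N^2$, $\beta=1/(8N)$, $t_i=(N+1-i)/H$ and $\mathcal B=\{X\in\mathbb R^N:\|X\|_\infty<\beta\}$. Define

$$f_X(z)=\prod_{i=1}^N(z-i)+\sum_{i=1}^NX_i\prod_{j\ne i}(z-j).$$

By Lagrange interpolation, $X\mapsto f_X$ is an affine bijection onto the monic polynomials of degree $N$. Let $r_1,\dots,r_N$ be the complex roots of $f_X$, and put

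$$\theta_i(X)=\frac{N+1-r_i}{H},\qquad E_j(X)=e_j(\theta(X)),$$

where $e_j$ is the $j$-th elementary symmetric polynomial. Since

$$f_X(N+1-Hx)=(-H)^N\prod_i(x-\theta_i),\tag{4}$$

the map $E=(E_1,\dots,E_N)$ is a rational affine bijection of $\mathbb R^N$, computable in polynomial time. Finally, let

$$\omega_k(X,Y)=\sum_{i\le k<j}\frac{X_iY_j}{j-i},$$

and note that $|\omega_k(X,Y)|\le\|X\|_1\|Y\|_1$.

**Lemma 8.** *Let $X,\tilde X\in\mathcal B$ and $R=\|X\|_1$.*

*(a) The roots of $f_X$ are real and can be indexed as $r_j=j-d_j$ with $|d_j|\le2|X_j|$. Thus $\theta_j=t_j+d_j/H$, $\ \theta_1>\dots>\theta_N>1/(2H)$, and $\sum_j\theta_j<1/4$.*

*(b) $\|\theta(X)-\theta(\tilde X)\|_1\le(2N)^N\|X-\tilde X\|_\infty$.*

*(c) The function $Q_k(X)=\sum_{i\le k}(d_i-X_i)$ satisfies*

$$|Q_k(X)-\omega_k(X,X)|\le12R^2\sum_{j>k}|X_j|.$$

*Proof.* (a) For $|d|\le1/2$, let $s_j(d)=\sum_{i\ne j}X_i/(j-i-d)$. Then $|s_j(d)|\le2R<1/4$ and $|s_j(d)-s_j(0)|\le2R|d|$. The number $j-d$ is a root of $f_X$ exactly when

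$$d\,(1+s_j(d))=X_j.\tag{5}$$

The left side is at least $|X_j|$ at $d=2|X_j|$ and at most $-|X_j|$ at $d=-2|X_j|$. So there is a solution $d_j$ with $|d_j|\le2|X_j|<1/(4N)$. These solutions give $N$ distinct roots. The bounds on $\theta$ follow, using $\sum_jt_j\le1/6$.

(b) Let $\tilde r_i$ be the roots of $f_{\tilde X}$. For $i\ne j$ we have $|r_j-\tilde r_i|\ge1/2$. Therefore

$$2^{-N}|r_j-\tilde r_j|\le|f_{\tilde X}(r_j)|=|f_{\tilde X}(r_j)-f_X(r_j)|\le N^N\|X-\tilde X\|_\infty.$$

Sum over $j$ and divide by $H\ge N$.

(c) Comparing coefficients of $z^{N-1}$ gives $\sum_jd_j=\sum_jX_j$, so $Q_k=\sum_{j>k}(X_j-d_j)$. By (5), $X_j-d_j=d_js_j(d_j)$, which has absolute value at most $4R|X_j|$. Hence

$$|X_j-d_j-X_js_j(0)|\le|d_j-X_j|\,|s_j(d_j)|+|X_j|\,|s_j(d_j)-s_j(0)|\le(8+4)R^2|X_j|.$$

In $\sum_{j>k}X_js_j(0)$, the terms with both indices above $k$ cancel in pairs. What remains is $\omega_k(X,X)$. ∎

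### A.3 From Constraints on Roots to Metrics

A *cut system* consists of:

- a set $K\subseteq\{2,\dots,N-1\}$;
- a rational affine subspace $W\subseteq\mathbb R^N$ that meets $\mathcal B$, on which $E_k$ equals a constant $c_k$ for each $k\in K$;
- rational affine functions $L_k$ for $k\in K$, and $M_1,\dots,M_\nu$, on $W$.

A *solution* is a point $X\in W\cap\mathcal B$ with $Q_k(X)+L_k(X)<0$ for all $k\in K$ and $M_j(X)<0$ for all $j$. Lemma 8(a) implies $0<c_k<1/4$.

Let $\Pi$ be the orthogonal projection onto $W$. For $\eta\in[0,1]^n$, write

$$e_j=e_j(\eta),\qquad \pi=e_{N+1},\qquad X=E^{-1}(e_1,\dots,e_N),\qquad X'=\Pi(X).$$

**Lemma 9.** *Given a cut system and $n\ge5N+\nu+3$, one can compute, in time polynomial in $n$ and the size of the system, an almost TP monotonic metric that fails PRP exactly when the system has a solution. At every counterexample $\eta$, the point $X'$ is a solution and $\mathrm{Reg}(\Phi;\eta)\le-M_j(X')$ for all $j$.*

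*Proof.* We construct a proper table of the form (2) with $\mu=1$. This suffices, since normalization only scales the regret down.

**The layers.** We have $e_j=\mathbb E\binom Pj$. So any affine function of $e_1,\dots,e_{N+1}$ can serve as $B_k$: obtain $b_k(p)$ by substituting $\binom pj$ for $e_j$.

Let $\Lambda_1\ge1$ be an integer Lipschitz constant for both $E$ and $E^{-1}$ in the norm $\|\cdot\|_\infty$, read off from their coefficients. Set

$$\lambda=(2H)^N,\qquad\Lambda_0=2(N+1)\lambda,\qquad\Lambda=3(2N)^N\Lambda_1\Lambda_0.$$

Consider the following $4N+\nu+2$ *tests*, where $i\in[N]$ and $j\in[\nu]$:

- (T1) $4e_1-1$;
- (T2) $1-\lambda e_N$;
- (T3) $\pm(X_i-X'_i)-\pi$;
- (T4) $\pm X'_i-\beta+2\Lambda\pi$;
- (T5) $M_j(X')+\Lambda\pi$.

Assign a test $F$ to each layer $k\ge N+2$ and put $B_k=F-e_1$. Use every test at least once, and use (T1) in layer $n$. For $k\in K$, put $g_k=0$ and

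$$B_k=-\sum_{i\le k}t_i+\frac1H\Big(L_k(X')-\sum_{i\le k}X'_i\Big)+G_k(e_k-c_k)+(1+G_k)\Lambda\pi,\tag{6}$$

where $G_k\ge0$ is chosen below. Put $b_1\equiv0$. The remaining layers are *idle*, with $b_k(p)=-D\,\mathbf 1[p\ne k]$.

**The constants.** Start with all $G_k$, all $g_k$ and $D$ equal to zero. Raising $G_k$ by one changes only layer $k$. It raises the entries with $p=k$ by $1-c_k>3/4$ and lowers those with $p<k$.

For $k\in K$ in increasing order, take $G_k$ to be the least nonnegative integer that makes $\Phi(k,k,k)$ the unique largest entry with $p=k$. Later choices preserve this. Each choice increases an upper bound on the absolute values of the entries with $p\le N$ by a factor $2^{O(N)}$, so bit lengths stay polynomial.

For $k\notin K$, choose $g_k$ in the same way. Finally put $D=8H(n+2+\max_kg_k)$, which lowers only imperfect entries. The table is now proper.

**A counterexample gives a solution.** Let $\eta$ have regret $\Delta>0$. Lemma 7(a) and (3), applied to layer $n$, give $4e_1-1<1$. So $e_1<1/2$, and the second part of Lemma 7(a) gives

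$$T_k+B_k\le-\Delta\qquad(k\ne1).\tag{7}$$

Let $w=\sum_{i>N}\eta_i<1/2$. In a test layer, $T_k\ge e_1-w$. Thus every test satisfies $F\le w-\Delta$.

By (T2), $e_N>1/(2\lambda)$. Also

$$(N+1)\pi=\sum_{|I|=N}\ \prod_{i\in I}\eta_i\sum_{j\notin I}\eta_j\ \ge\ e_Nw,$$

so $w\le\Lambda_0\pi$. Then (T3) gives $\|X-X'\|_\infty\le2\Lambda_0\pi$.

Define $X''$ by $E_j(X'')=e_j(\eta_1,\dots,\eta_N)$ for $j\in[N]$. We have $0\le e_j-E_j(X'')\le we_{j-1}\le w$, so $\|X-X''\|_\infty\le\Lambda_1w$. Consequently

$$\|X'-X''\|_\infty\le3\Lambda_1\Lambda_0\pi\le\Lambda\pi.$$

By (T4), $\|X'\|_\infty<\beta-\Lambda\pi$. So both $X'$ and $X''$ lie in $\mathcal B$, and $\theta(X'')=(\eta_1,\dots,\eta_N)$. For $k\in K$, Lemma 8(b) now gives

$$T_k\ge\sum_{i\le k}\theta_i(X')-\Lambda\pi=\sum_{i\le k}t_i+\frac1H\Big(Q_k(X')+\sum_{i\le k}X'_i\Big)-\Lambda\pi.$$

Moreover $|e_k-c_k|=|E_k(X)-E_k(X')|\le\Lambda\pi$. Combining these bounds with (6) and (7) gives $Q_k(X')+L_k(X')<0$. Finally, (T5) gives $M_j(X')\le w-\Lambda\pi-\Delta\le-\Delta$.

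**A solution gives a counterexample.** Let $X^*$ be a solution and $\theta=\theta(X^*)$. For small $\pi>0$, the polynomial

$$z\prod_{i=1}^N(z-\theta_i)+(-1)^{N+1}\pi$$

has $N+1$ real roots, tending to $\theta_1,\dots,\theta_N,0$ as $\pi\to0$. Their product is $\pi$, so all are positive. Let $\eta$ consist of these roots followed by zeros. Then $e_{N+1}=\pi$ and $X=X'=X^*$. Take $\pi$ sufficiently small.

In a test layer, $\eta_k=0$ and $T_k=e_1$, so $V_k=F$. Every test is negative, by Lemma 8(a) and the definition of a solution. For $k\in K$, the value $V_k$ tends to $(Q_k(X^*)+L_k(X^*))/H<0$.

Since $e_1<1/4$ and $\eta_2>1/(2H)$, each of $\Pr(P=0)$, $\Pr(P=1)$ and $\Pr(P-y_1=1)$ is at least $1/(4H)$. So in an idle layer, $V_k\le n+g_k-D/(4H)<0$. Lemma 7(b) gives $V_1<0$ and $U(\{n\})=0$. Thus every prefix is worse than $\{n\}$. ∎

### A.4 Proof of Theorem 3

**Membership.** Failure of PRP says that there are a sorted $\eta$ and an indicator vector $s\in\{0,1\}^n$ whose utility exceeds every $V_k$. The joint distribution of the three counts on the first $i$ instances is determined by that on the first $i-1$ through polynomial equations in $\eta_i$ and $s_i$. Introducing these probabilities as variables gives an existential sentence of polynomial length.

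**The starting problem.** Suppose a sign $+$ or $-$ is given for each triple of indices in $[q]$. It is $\exists\mathbb R$-complete to decide whether there are points $(\xi_i,\zeta_i)$ in the plane whose triples have these orientations (Mnëv, 1988; Shor, 1991; see Matoušek, 2014). The orientation of a triple is the sign of

$$(\xi_j-\xi_i)(\zeta_l-\zeta_i)-(\xi_l-\xi_i)(\zeta_j-\zeta_i),$$

which is bilinear. So it is $\exists\mathbb R$-hard to decide, for integer $q\times q$ matrices $A_1,\dots,A_m$, whether

$$\xi^\top A_\ell\,\zeta<0\qquad(\ell\in[m])\tag{8}$$

has a solution. By Lemma 9, it suffices to convert (8) into a cut system.

**The subspace.** Set

$$h=2m+3,\qquad a=2h+q+1,\qquad N=(m+1)a+q+1,\qquad K=\{h,a,2a,\dots,ma\}.$$

Let $Z=\{X:E_k(X)=E_k(0)\text{ for all }k\in K\}$. This is a linear subspace defined by $m+1$ equations.

We claim that every vector can be moved into $Z$ by changing only its first $m+1$ coordinates. It suffices to show that any $X\in Z$ supported on $[m+1]$ is zero. For such $X$, the polynomial $(f_X-f_0)(N+1-Hx)$ has degree below $N$. By (4), it has at most $N-m-1$ nonzero coefficients. It also has the $N-m-1$ distinct positive roots $t_j$ with $j>m+1$. By Descartes' rule of signs it is zero, so $X=0$.

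We now choose $2q+3$ vectors in $Z$. We use the fact that the square Cauchy matrices $(1/(j-i))$ with disjoint sets of row and column indices are nonsingular.

1. Let $Z_1$ and $Z_2$ consist of the vectors in $Z$ supported on $\{1,\dots,h\}$ and on $\{h+1,\dots,2h\}$, respectively. Each has dimension at least $m+2>h/2$. The form $\omega_h$ pairs these two coordinate blocks nondegenerately, so it is not zero on $Z_1\times Z_2$. Choose $\mathbf v\in Z_1+Z_2$ with $\omega_h(\mathbf v,\mathbf v)=1$.

2. For $0\le i\le q$, let $\mathbf v_i$ be the unit vector at coordinate $2h+1+i$, moved into $Z$. The vectors $\mathbf v,\mathbf v_0,\dots,\mathbf v_q$ are linearly independent and supported on $[a]$.

3. Let $\hat A_\ell=\mathrm{diag}(1,A_\ell)$, with rows and columns indexed from $0$. For $0\le j\le q$, choose $\mathbf w_j\in Z$ whose last $q+1$ coordinates form the $j$-th unit vector and such that
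$$\omega_{\ell a}(\mathbf v,\mathbf w_j)=0,\qquad\omega_{\ell a}(\mathbf v_i,\mathbf w_j)=(\hat A_\ell)_{ij}\qquad(0\le i\le q,\ \ell\in[m]).$$

To see that the third choice is possible, consider the functional $\omega_{\ell a}(\cdot,\mathbf w)$ on vectors supported on $[a]$. It depends only on the coordinates of $\mathbf w$ beyond $\ell a$, and the coordinates $\ell a+1,\dots,(\ell+1)a$ enter through a nonsingular Cauchy matrix. So all $m$ functionals can be prescribed freely by solving one block-triangular system. Moving the result into $Z$ changes none of them.

Each choice is a rational linear algebra problem of polynomial size. The $2q+3$ vectors are linearly independent. Let $W$ be their span, and write its points as

$$X=\rho\,\mathbf v+\alpha\,\mathbf v_0+\sum_{i=1}^q\xi_i\mathbf v_i+Y,\qquad Y=\sigma\,\mathbf w_0+\sum_{j=1}^q\zeta_j\mathbf w_j.$$

**The inequalities.** Let $\kappa\ge1$ be the sum of the $\ell_1$ norms of the basis vectors, rounded up, and let $\Gamma=100\kappa^3$. The cut system has the $4q+3$ linear inequalities

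$$|\zeta_j|<\sigma,\qquad\Gamma\sigma<\alpha,\qquad\Gamma\alpha<\rho,\qquad\Gamma|\xi_i|<\rho,\qquad\Gamma\rho<1,\tag{9}$$

together with

$$Q_h(X)<\alpha/\Gamma,\qquad Q_{\ell a}(X)<0\quad(\ell\in[m]).\tag{10}$$

Let $X\in W\cap\mathcal B$ satisfy (9). Then $\sigma,\alpha,\rho>0$, and

$$\|X\|_1\le\kappa\rho,\qquad\|X-\rho\mathbf v\|_1\le\kappa\rho/\Gamma,\qquad\|Y\|_1\le\kappa\sigma.$$

Lemma 8(c) gives

$$|Q_h(X)-\rho^2|\le2\kappa^2\rho^2/\Gamma+12\kappa^3\rho^3\le\rho^2/2.\tag{11}$$

The vectors $X$ and $Y$ agree beyond coordinate $a$. Hence $\omega_{\ell a}(X,X)=\alpha\sigma+\xi^\top A_\ell\zeta+\omega_{\ell a}(Y,Y)$, and Lemma 8(c) gives

$$|Q_{\ell a}(X)-\alpha\sigma-\xi^\top A_\ell\zeta|\le\kappa^2\sigma^2+12\kappa^3\rho^2\sigma.\tag{12}$$

**Equivalence.** Suppose $X$ is a solution. By (10) and (11), $\rho^2<2\alpha/\Gamma$. Also $\sigma<\alpha/\Gamma$. So the right side of (12) is at most $(\kappa^2+24\kappa^3)\alpha\sigma/\Gamma\le\alpha\sigma/4$. Therefore

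$$\xi^\top A_\ell\zeta<-\alpha\sigma/2<0\qquad(\ell\in[m]),\tag{13}$$

and (8) holds.

Conversely, let $(\xi^*,\zeta^*)$ solve (8), scaled so that $\|\xi^*\|_\infty<1/\Gamma$ and $\|\zeta^*\|_\infty<1$. Take

$$\rho=\tau,\qquad\alpha=\tau^{3/2},\qquad\sigma=\tau^2,\qquad\xi=\tau\xi^*,\qquad\zeta=\tau^2\zeta^*.$$

For small $\tau>0$, the point $X$ lies in $\mathcal B$ and satisfies (9). By (11), $Q_h(X)\le\frac32\tau^2<\alpha/\Gamma$. By (12), $Q_{\ell a}(X)=\tau^3\,\xi^{*\top}A_\ell\zeta^*+O(\tau^{7/2})<0$. So $X$ is a solution. ∎

### A.5 Proof of Theorem 4

**Part 1.** Let $N=2\lfloor(n-3)/10\rfloor$ and $k=N/2$. For parameters $X^\circ\in\mathcal B$ and $s\in(0,N^2)$, take the cut system with

$$K=\{k\},\qquad W=\{X^\circ\},\qquad\nu=0,\qquad L_k=s-\frac{k(k+1)}2+\sum_{i\le k}X_i^\circ.$$

If $r_1<\dots<r_N$ are the roots of $f_{X^\circ}$, then $Q_k+L_k=s-(r_1+\dots+r_k)$.

The proof of Lemma 9 uses rationality only for the running time, and it uses minimality of $G_k$ and the $g_j$ only for bit lengths. The parameter set is bounded, so we can choose $G_k$, the $g_j$, $D$ and the normalizing constant once for all parameters. The resulting almost TP monotonic table is then an affine function of $(X^\circ,s)$. It satisfies PRP exactly when $s\ge r_1+\dots+r_k$.

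Substitute this table into a criterion of degree $\delta$, and discard the polynomials that become identically zero. The remaining polynomials in $(X^\circ,s)$ have degree at most $\delta$. Their product vanishes wherever $s=r_1+\dots+r_k$. Otherwise all their signs would be constant near such a point, while the truth of PRP is not.

Now $X^\circ=X^\circ(r)$ is a symmetric polynomial function of the roots, and $r$ ranges over a set containing a neighborhood of $(1,\dots,N)$. So one of the remaining polynomials, say $\varphi$, satisfies

$$\varphi\big(X^\circ(r),\,r_1+\dots+r_k\big)=0$$

identically in $r$. Permuting the $r_i$ shows that all $\binom Nk$ sums of $k$ of these variables are roots of $\varphi(X^\circ(r),\cdot)$, viewed as a polynomial over the field $\mathbb R(r)$. This polynomial is nonzero, because the values $X^\circ(r)$ cover $\mathcal B$. Hence $\delta\ge\binom N{N/2}=2^{n/5-O(\log n)}$.

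**Part 2.** For $i<q$, write $x_i=\xi_i/\xi_q$ and $z_i=\zeta_i/\zeta_q$. Consider the system consisting of $\xi_q\zeta_q>0$ and

$$x_1<\tfrac14,\qquad0<z_i<x_i\ \ (i<q),\qquad x_{i+1}<x_iz_i\ \ (i<q-1),\qquad x_{q-1}>0.$$

Multiplying by $\xi_q\zeta_q$ puts it in the form (8), with $m=O(q)$. It is solvable, and every solution has $0<x_i<2^{-2^i}$.

The cut system of Appendix A.4 has $N=O(q^2)$, so Lemma 9 applies with some $q=\Theta(\sqrt n)$. The resulting metric fails PRP. Let $\eta$ be any counterexample, and consider the coordinates of the solution $X'$. Applying (13) to the inequality $-\xi_{q-1}\zeta_q<0$, and using $|\zeta_q|<\sigma$ and $|\xi_q|<1/2$, gives

$$0<\alpha<2|\xi_{q-1}|=2x_{q-1}|\xi_q|<2^{-2^{q-1}}.$$

One of the functions $M_j$ is $\Gamma\sigma-\alpha$. So Lemma 9 gives $\mathrm{Reg}(\Phi;\eta)<\alpha$, which proves the regret bound.

Finally, $\alpha$ is the value at $\eta$ of a multi-affine polynomial whose coefficients have a common denominator of size $2^{\mathrm{poly}(n)}$. If $\eta$ is rational, the product of its denominators must therefore be at least $2^{2^{q-1}-\mathrm{poly}(n)}$. ∎

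## Appendix B

This appendix uses A.1 but not the notation of A.2–A.5.

### B.1 Proof of Theorem 6, Part 1

We first show that two multisets with the same signature give Bernoulli sums within $\ell_1$ distance

$$\gamma=12n(n+1)2^{-d}.$$

The argument follows Diakonikolas et al. (2016b). Let $|z|=1$ and $w=z-1$. Split each generating function $\prod_x(1+xw)$ into its low, middle and high factors. All of these have modulus at most one.

- **Low elements.** Here $|xw|\le1/2$, so we may expand $\log(1+xw)$ as a power series. The power sums of order at most $d$ differ by at most $n/J$. So the logarithms of the two factors differ by at most
$$\sum_{j\le d}2^j\,n/J+2n2^{-d}\le4n2^{-d}.$$
The exponential is 1-Lipschitz on the left half-plane, so the factors themselves differ by at most this amount.
- **High elements.** Use $1+xw=z\,(1+(1-x)\bar w)$. The numbers of high elements agree, so the same bound holds.
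- **Middle elements.** If they are listed in the signature, the factors are equal. Otherwise, the series argument applies when $|w|\le1/2$. When $|w|>1/2$, we have $|1+xw|^2=1-x(1-x)|w|^2\le61/64$. Both factors then have modulus at most $(61/64)^{15d}\le2^{-d}$.

The generating functions thus differ by at most $12n2^{-d}$ on the unit circle. The same bound holds for each of their coefficients, which proves the claim.

A utility is the expectation of a $[0,1]$-valued function of two independent sums. So $\widehat U$ is within $2\gamma$ of the true utility for any multisets with the given signatures.

Paths from level $0$ to level $n$ in Algorithm 1 correspond to pairs consisting of a sorted grid vector $\eta$ and a set $S$. By forward induction, $a$, $s$ and $s'$ at level $i$ are the signatures of the entries of $\eta$ indexed by $[i]$, $[i]\cap S$ and $[i]\setminus S$. By backward induction from the empty signature, $b$ is the signature of the entries beyond $i$.

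The algorithm therefore maximizes, over all such pairs, the estimated utility of $S$ minus the largest estimated utility of a prefix. Its output is within $4\gamma$ of the largest regret on the grid.

Rounding $\eta$ down to the grid preserves its order and changes each utility by at most $n/J$. The total error is at most $4\gamma+2n/J\le50(n+1)^22^{-d}\le\epsilon$. The graph has size $2^{O(d^2)}$, which gives the running time. ∎

### B.2 Proof of Theorem 6, Part 2

Take a graph and pad it with isolated vertices to $m^2$ vertices. Split them into $m$ groups of size $m$. Number the assignments of three colors to a group by $1,\dots,A$, where $A=3^m$, and put $L=3A$.

For an integer $x\in[-L,L]$, call $(j,x)$ *legal* if $x\in[A]$ and $x$ properly colors group $j$. Two legal pairs from different groups *conflict* if they give the same color to both ends of an edge.

**The tests.** For $j\in[m]$, set

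$$z_j=-\frac j{4m},\qquad h_j=\frac{\prod_{i\ne j}(z_j-z_i)^2}{\prod_i(1-z_i)^2},\qquad\gamma=30^{-2m},\qquad\delta=\frac{\gamma}{10^5m^2L^3}.$$

Using $m!\ge(m/3)^m$, we have

$$\prod_{i\ne j}|z_j-z_i|=\frac{(j-1)!\,(m-j)!}{(4m)^{m-1}}\ge\frac{(m-1)!}{(8m)^{m-1}}\ge24^{-m}.$$

Since $1-z_i\le5/4$, it follows that $h_j\ge\gamma$. Define

$$\psi(z)=\mathbb Ez^P=\prod_i(1-\eta_i+\eta_iz),\qquad F_j(x)=\frac{\psi(z_j+\delta x)}{\delta^2h_j}.$$

For $|z|\le1/2$, we have $|\psi'''(z)|\le\max_pp(p-1)(p-2)2^{3-p}=15$. So for every $\eta$,

$$|F_j'''(x)|\le15\delta/\gamma\le1/(4L)\qquad(|x|\le L).\tag{14}$$

We use the following $2^{O(m)}$ tests:

- (S1) $F_j(-1)-2F_j(0)+F_j(1)-9/4$, for each $j$;
- (S2) $F_j(0)-F_j(\pm L)+1$, for each $j$;
- (S3) $4/5-F_j(x)$, for each integer $x\in[-L,L]$ with $(j,x)$ not legal;
- (S4) $4/5-F_j(x)-F_{j'}(x')$, for each conflict.

Each test has the form $\mathbb E\,b(P)$ with $|b|\le C_0:=3+4/(\delta^2\gamma)$.

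**The metric.** Use the form (2) with $\mu=1/(100n)$, with $g_k=g:=2C_0+1$ for all $k$, and with $D=(g+3)/\gamma$. In each layer $k>2m$, let $B_k$ be a test, using every test at least once. For $k\le2m$ with $k\ne1$, put $b_k(p)=-D\,\mathbf 1[p\ne k]$.

Perfect entries are at least $C_0+1$ and all others are at most $C_0+1/100$, so the table is proper. Its entries are bounded in absolute value by some $C=2^{O(m)}$ that does not depend on $n$. Choose $n=2^{\Theta(m)}$ large enough to hold the tests and to make $n^c>20C$. The table can be written in time $2^{O(m)}$.

**A coloring gives large regret.** Let $x_1,\dots,x_m\in[A]$ describe a proper coloring, and put $\tau_j=z_j+\delta x_j<0$. Let $\eta$ have two entries $1/(1-\tau_j)\in[4/5,1)$ for each $j$, and zeros elsewhere. Then $\psi(z)=\prod_j\big((z-\tau_j)/(1-\tau_j)\big)^2$, so

$$F_j(x)=(x-x_j)^2\prod_{i\ne j}\Big(1+\frac{\delta(x-x_i)}{z_j-z_i}\Big)^2\prod_i\Big(\frac{1-z_i}{1-\tau_i}\Big)^2.$$

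Counted with multiplicity, the two products have fewer than $4m$ factors. For $|x|\le L$, each is within $8mL\delta$ of $1$. Hence

$$|F_j(x)-(x-x_j)^2|\le4L^2\cdot64m^2L\delta<1/100.$$

Every test is therefore at most $-0.18$. In a test layer, $\eta_k=0$ and $\mu T_k\le1/100$, so $V_k\le-1/10$.

Next, $|\tau_j|\ge j/(8m)$ gives

$$\Pr(P=0)=\psi(0)\ge\big(m!/(10m)^m\big)^2\ge\gamma.$$

Since $\eta_2\ge1/2$, both $\Pr(P=1)$ and $\Pr(P-y_1=1)$ are also at least $\gamma$. So $V_k\le1/100+g-D\gamma<-1$ for $k\le2m$ with $k\ne1$. Lemma 7(b) gives $V_1\le-1$ and $U(\{n\})=0$. The regret is thus at least $1/10$. After normalization it is at least $1/(20C)>n^{-c}$.

**Any counterexample gives a coloring.** At a counterexample, Lemma 7(a) and (3) show that every test is less than $\mu\le1/100$. Fix $j$.

By (S1) and the mean value theorem, $F_j''<5/2$ at some point of $[-1,1]$. By (14), $F_j''\le3$ throughout $[-L,L]$. By (S2), $F_j$ is not constant, and it attains its minimum over $[-L,L]$ at an interior point $x^*$.

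All roots of $F_j$ are real. Wherever $F_j>0$, we therefore have

$$(\log F_j)''(x)=-\sum_{\text{roots }r}(x-r)^{-2}<0,$$

so $F_j$ has no positive local minimum. Thus $F_j(x^*)\le0$ and $F_j'(x^*)=0$. If $x_j$ is an integer nearest to $x^*$, Taylor's theorem gives $F_j(x_j)\le3/8$.

By (S3), every pair $(j,x_j)$ is legal. By (S4), no two of them conflict, since $4/5-3/4>1/100$. Together they form a proper 3-coloring.

The normalized metric therefore has regret greater than $n^{-c}$ if the graph is 3-colorable, and regret zero otherwise. Distinguishing these cases in time $n^{o(\log n)}$ would decide 3-colorability of $m^2$-vertex graphs in time $2^{o(m^2)}$, contradicting ETH. ∎
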